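# Neutral families of known coalitions and the conic Shapley value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bok and Černý attached two Shapley-type values to an incomplete cooperative game with 1-convex extensions. The average Shapley value uses the extreme extensions, and the conic Shapley value also uses the extreme rays. We ask how often they agree. In the two classes considered here, this depends only on the family of known coalitions, which we call *neutral* when they do.

First, suppose that the grand coalition and all singletons are known. Let each coalition of size $2,\dots,n-2$ be known independently with probability $\rho\le1/2$, where $2^n\rho$ grows faster than any polynomial. We determine the logarithm of the probability of neutrality asymptotically. The rate function is explicit and has infinitely many corners. For $\rho=1/2$ we determine the probability itself up to a factor $1+o(1)$. Its logarithm is asymptotic to $-n^2$, and the error is $O(n^{3/2}\log^2n)$ if and only if the Riemann hypothesis holds.

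Second, we treat games with defined upper vector. Here the proportion of neutral families is asymptotically $2^{1-n}$ times the proportion in the first class.

## 1 Introduction

An incomplete cooperative game records the worth of only some coalitions. The model goes back to Willson [15]. One way to assign payoffs is to assume that the true game lies in a given class, collect the games of that class which fit the data, and average them. Masuya and Inuiguchi [10] studied superadditive extensions. Later work covers positive and convex extensions [5], approximations of solution concepts [3], player-centred information [6] and intersection-closed families [4].

Bok and Černý [1] studied 1-convex extensions. These usually form an unbounded polyhedron, so one has to decide whether its extreme rays should enter the average. The two choices give the *average* and the *conic* Shapley value. By [1], they agree for minimal incomplete games, because the recession cone is symmetric, and they can differ for games with defined upper vector.

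How often, then, is it harmless to ignore the rays? We know of no earlier estimate. We show that the answer is governed by the least common multiple of the binomial coefficients in the Shapley weights, and hence by the distribution of primes.

### 1.1 Our results and structure of the paper

- Section 2 discusses related counting problems, and Section 3 fixes notation.
- Section 4 treats families containing the grand coalition and all singletons.
  - Subsection 4.1 reduces the coincidence of the two values to one vector equation (Theorem 1).
  - Subsection 4.2 finds the logarithmic asymptotics of the probability of coincidence for random families of density at most $1/2$ and superpolynomial expected size (Theorem 2).
  - Subsection 4.3 shows that the proportion of neutral families is asymptotic to
  $$C\,\frac{M_{n-1}}{M_n}\left(\frac{\vartheta\,n^{3/2}}{\sqrt\pi\,M_{n-1}}\right)^{n-1},\qquad M_n=\operatorname{lcm}(1,\dots,n),$$
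  with explicit constants $C$ and $\vartheta$ (Theorem 3).
- Section 5 gives the formula for families with defined upper vector (Theorem 4). It also shows that, in both classes, almost all neutral families have no symmetry.
- Section 6 lists open questions.

## 2 Motivation

**Dependence on a modelling choice.** The conic Shapley value has a free parameter, the weight given to the rays. The data say nothing about this weight. On neutral families it has no effect.

**Correlation-immune functions.** The closest counting problem we know concerns Boolean functions whose Banzhaf values all vanish, that is, correlation-immune functions of order one. Denisov [7] counted them asymptotically, and Canfield, Gao, Greenhill, McKay and Robinson [2] extended his result. Their proportion is $2^{-n^2/2+O(n)}$. Corollary 3 is a counterpart for the Shapley value.

**Regular structures.** Neutrality is a weighted regularity condition on a hypergraph. We count by Fourier inversion, as in [2] and in Kuperberg, Lovett and Peled [9]. Our treatment of two-player coalitions follows the approach of McKay and Wormald [11] to degree sequences. The additional difficulty is that the Shapley weights range over exponentially different scales with different denominators. As a result, exponentially many peaks of the characteristic function, of unequal heights, contribute to the main term.

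## 3 Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge3$, and put $m=n-2$. We write $s=|S|$ and $x(S)=\sum_{i\in S}x_i$. A coalition is *inner* if $2\le s\le n-2$. The Euclidean and maximum norms are $|x|$ and $|x|_\infty$, and $\|t\|$ is the distance from $t\in\mathbb R$ to $\mathbb Z$. Logarithms are natural. In asymptotic arguments $n$ is large, and $c$ without a subscript is a positive absolute constant that may change from line to line.

### 3.1 Binomial coefficients and lattices

Put
$$c_s=\binom{n-2}{s-1},\qquad L_q=\operatorname{lcm}\{c_s:q\le s\le n-q\}.$$
Then $c_s=c_{n-s}$, $(s-1)c_s=(n-s)c_{s-1}$ and $s/c_s=(n-1)/\binom{n-1}s$.

By Kummer's theorem, the exponent of a prime $p$ in $\binom mj$ is the sum, over the powers $d$ of $p$, of
$$\kappa_d(j)=\lfloor m/d\rfloor-\lfloor j/d\rfloor-\lfloor(m-j)/d\rfloor.$$
This number is $1$ if $(j\bmod d)>(m\bmod d)$ and $0$ otherwise.

We use three classical facts [12]. The prime number theorem gives $\log M_n\sim n$. Mertens' estimate is $\sum_{p^k\le x}p^{-k}\log p=\log x+O(1)$. The Riemann hypothesis is equivalent to $\log M_n=n+O(\sqrt n\log^2n)$.

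Let $H=\{x\in\mathbb R^n:x(N)=0\}$, and let $\bar x$ be the orthogonal projection of $x$ onto $H$. Put $\chi_S=\mathbf 1_S-\frac sn\mathbf 1$. The lattice $A=\mathbb Z^n\cap H$ has determinant $\sqrt n$. Its dual is $A^*=\{\bar x:x\in\mathbb Z^n\}$, and $\bar x\mapsto x(N)$ identifies $A^*/A$ with $\mathbb Z/n\mathbb Z$. By Poisson summation, a Gaussian sum $\sum_ke^{-b|y+k|^2}$ over a lattice is largest at $y=0$.

For $x\in\mathbb R^n$, $U\subseteq N$ and $2\le s\le|U|$, expanding the squares gives
$$\sum_{S\subseteq U,\,|S|=s}x(S)^2=\binom{|U|-2}{s-1}\sum_{i\in U}x_i^2+\binom{|U|-2}{s-2}x(U)^2.\tag{1}$$
For $U=N$ and $x\in H$ this equals $c_s|x|^2$. Pairing $T\cup i$ with $T\cup j$ for $T\subseteq N\setminus\{i,j\}$ gives
$$\sum_{|S|=s}\|x(S)\|^2\ge\tfrac12c_s\|x_i-x_j\|^2.\tag{2}$$

### 3.2 Classical cooperative games

A *game* is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Its *upper vector* is given by $b_i=v(N)-v(N\setminus i)$. The game is *1-convex* if $b(N)\ge v(N)$ and $v(S)\le v(N)-b(N\setminus S)$ for all $S\ne\emptyset$.

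Collecting the coefficient of $v(S)$ in Shapley's formula, we can write the Shapley value as
$$\phi(v)=\frac{v(N)}n\mathbf 1+\frac1{n-1}\sum_{\emptyset\ne S\subsetneq N}v(S)\frac{\chi_S}{c_s}.\tag{3}$$

### 3.3 Incomplete cooperative games

An *incomplete game* $(N,\mathcal K,v)$ specifies $v$ only on a family $\mathcal K\subseteq2^N$. We always assume $\emptyset,N\in\mathcal K$. The family has *known singletons* if it contains every $\{i\}$. It has *defined upper vector* if it contains every $N\setminus i$. The 1-convex games that agree with $v$ on $\mathcal K$ form a polyhedron $C_1^n(v)$.

**Definition 1** ([1]). Suppose that $C_1^n(v)$ has an extreme point. Let $\tilde v$ be the mean of its extreme points and $\tilde e$ the mean of its extreme rays. The *average Shapley value* is $\tilde\phi(v)=\phi(\tilde v)$. For $\alpha>0$, the *$\alpha$-conic Shapley value* is $\phi^\alpha(v)=\phi(\tilde v+\alpha\tilde e)$.

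All extreme rays below are represented, as in [1], by the games $e_T$ equal to $-1$ at $T$ and $0$ elsewhere. If there are no rays, we put $\tilde e=0$.

## 4 Incomplete games with known singletons

### 4.1 Description of neutral families

**Definition 2.** The *bias* of $\mathcal K$ is
$$\beta(\mathcal K)=\sum_{S\in\mathcal K,\ 1\le s\le n-2}\frac{\chi_S}{c_s}.$$
The family is *neutral* if $\beta(\mathcal K)=0$.

The following criterion covers both of our classes. For defined upper vector, it is essentially the computation of [1, Section 5.2].

**Theorem 1.** *Let $\mathcal K$ have known singletons or defined upper vector, let $C_1^n(v)\neq\emptyset$, and let $\alpha>0$. Then both values are defined, and $\phi^\alpha(v)=\tilde\phi(v)$ if and only if $\mathcal K$ is neutral.*

*Proof.* The recession cone of $C_1^n(v)$ consists of the 1-convex games $e$ that vanish on $\mathcal K$. We claim that the upper vector $b$ of such a game is zero. This is immediate for defined upper vector. For known singletons, 1-convexity gives $b(N)\ge0$ and $b(N\setminus i)\le0$ for all $i$. Summing the latter inequalities shows that all of them are tight and that $b(N)=0$. Hence $b=0$.

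The remaining conditions say that $e\le0$. So the cone is pointed, and its extreme rays are the $e_T$ with $T\in E=\{T\notin\mathcal K:|T|\le n-2\}$.

We have $\sum_{|S|=s}\chi_S=0$ for every $s$. If $E=\emptyset$, both $\tilde e$ and $\beta(\mathcal K)$ therefore vanish. Otherwise (3) gives
$$\phi^\alpha(v)-\tilde\phi(v)=\alpha\phi(\tilde e)=\frac{\alpha\,\beta(\mathcal K)}{(n-1)|E|}.\qquad\square$$

**Example 1.** Let $n=4$, and let $\mathcal K$ consist of $\emptyset$, $N$, the four triples, $\{1\}$, $\{2,3\}$, $\{2,4\}$ and $\{3,4\}$. Since $c_1=1$ and $c_2=2$, the singleton cancels the three pairs, and $\mathcal K$ is neutral.

**Remark 1.** The family of all non-singletons is neutral, while $2^N\setminus\{\{1\}\}$ is not neutral for any $n\ge3$. This corrects both items of the last theorem of Section 5.2 in the arXiv version of [1]. The conclusion drawn there, that the two values can differ, is unaffected.

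Now let $\mathcal K$ have known singletons and contain each inner coalition independently with probability $\rho$. Coalitions of size $n-1$ do not affect the bias and may be chosen arbitrarily. Let $P_n(\rho)$ be the probability that $\mathcal K$ is neutral. In particular, $P_n(1/2)$ is the proportion of neutral families among all families with known singletons.

If $\varepsilon_S$ indicates that $S$ is known, the bias is
$$X=\sum_{S\text{ inner}}\varepsilon_S\frac{\chi_S}{c_s}=\sum_{S\text{ inner}}(\varepsilon_S-\rho)\frac{\chi_S}{c_s}.$$
Let $\Lambda_q\subset H$ be the lattice generated by the $\chi_S/c_s$ with $q\le s\le n-q$. Put $\Lambda=\Lambda_2$ and $\mathbb T=H/\Lambda^*$, where $\Lambda^*$ is the dual lattice.

**Lemma 1.** *We have $P_n(\rho)=\max_x\Pr(X=x)=\det\Lambda\int_{\mathbb T}\Phi(\theta)\,d\theta$, where*
$$\Phi(\theta)=\prod_{S\text{ inner}}\Big(1-4\rho(1-\rho)\sin^2\frac{\pi\theta(S)}{c_s}\Big)^{1/2}.$$

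*Proof.* Since $\chi_{N\setminus S}/c_{n-s}=-\chi_S/c_s$, complementary coalitions give conjugate factors of $\mathbb E\,e^{2\pi\mathrm i\theta\cdot X}$. This expectation therefore equals $\Phi(\theta)\ge0$. Both claims follow from the inversion formula $\Pr(X=x)=\det\Lambda\int_{\mathbb T}\Phi(\theta)e^{-2\pi\mathrm i\theta\cdot x}d\theta$ for $x\in\Lambda$. $\square$

### 4.2 Random families of a given density

For $0\le x\le1/2$, let $h(x)=-x\log x-(1-x)\log(1-x)$ and
$$f(x)=1-h(x)-\sum_{k\ge1}\max\Big\{0,\ \frac xk-\frac1{2k+1}\Big\}.$$
Since $\sum_k\frac1{2k(2k+1)}=1-\log2$, we have
$$f(\tfrac12-\delta)=\log2-h(\tfrac12-\delta)+\sum_{k\ge1}\min\Big\{\frac\delta k,\ \frac1{2k(2k+1)}\Big\}.$$
Thus $f$ is continuous, and it is positive on $[0,1/2)$. As $\delta\to0$,
$$\log2-h(\tfrac12-\delta)\sim2\delta^2,\qquad f(\tfrac12-\delta)\sim\delta\log(1/\delta).\tag{4}$$

**Lemma 2.** *If $q\ge2$ and $w=n/2-q\to\infty$, then $\log(L_q/c_q)\sim nf(q/n)$.*

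*Proof.* Passing to subsequences, we may assume that $q/n\to x$. Let $J$ be the set of integers in $[q-1,m-q+1]$.

Suppose first that $x<1/2$. Primes $p\le\sqrt m$ and primes dividing $m+1$ contribute $o(n)$ to $\log L_q$. Any other prime $p\le m$ divides $L_q$ at most once, and it fails to divide $L_q$ exactly when $\kappa_p$ vanishes on $J$.

Put $r=m\bmod p$, so that $r<p-1$. The zeros of $\kappa_p$ form blocks $[kp,kp+r]$ separated by nonzeros. The reflection $j\mapsto m-j$ permutes the blocks and preserves $J$. A block containing $J$ must therefore satisfy $m=2kp+r$. Hence $p\nmid L_q$ if and only if
$$\frac m{2k+1}<p\le\frac{q-1}k\quad\text{for some }k\ge1.$$
These intervals are disjoint, and only boundedly many are nonempty. The prime number theorem and the estimate $\log c_q=nh(q/n)+O(\log n)$ give the claim.

Suppose now that $x=1/2$. For $q-1\le j\le m/2$, write
$$\binom mj\Big/c_q=\prod_{i=q-1}^{j-1}\frac{m-i}{i+1}.$$
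Altogether $\lfloor w\rfloor$ numerators and $\lfloor w\rfloor$ denominators occur. They are distinct, and any two differ by less than $2w$.

The exponent of $p$ in $L_q/c_q$ is $\max_j\sum_d(\kappa_d(j)-\kappa_d(q-1))$, where $d$ runs over the powers of $p$. Each summand lies in $\{-1,0,1\}$. Deleting all prime powers $d\le2w$ thus changes $\log(L_q/c_q)$ by $O(w)$.

A power $d>2w$ of $p$ divides at most one of our numerators and denominators, and all such powers of $p$ can divide only the same one. The remaining maximum therefore counts the powers $d>2w$ that divide a numerator. By Mertens' estimate,
$$\log\frac{L_q}{c_q}=\sum_{\text{numerators }l}\log l-\sum_{p^k\le2w}\Big(\frac{\lfloor w\rfloor}{p^k}+O(1)\Big)\log p+O(w)=\lfloor w\rfloor\log\frac nw+O(w).$$
Now apply (4). $\square$

**Theorem 2.** *Let $\rho=\rho_n\le1/2$ satisfy $\log(2^n\rho)/\log n\to\infty$. Define $x_n\in(0,1/2)$ by $\rho=e^{-nh(x_n)}$. Then*
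$$-\log P_n(\rho)\sim f(x_n)\,n^2.$$

*Proof.* Let $q_-$ and $q_+$ be the least $s\ge2$ with $\rho c_s\ge n^{-4}$ and $\rho c_s\ge n^4$, respectively. Both exist and are at most $n/2$. Since $c_s\le nc_{s-1}$, we have $\rho c_{q_-}\le n$ and $\rho c_{q_+}\le n^5$.

For $q=q_\pm$ it follows that $h(q/n)=h(x_n)+O(\log n/n)$. The hypothesis on $\rho$ then gives $\log2-h(q/n)\sim\log2-h(x_n)$. By (4) and continuity, $f(q/n)\sim f(x_n)$ and $n/2-q\ge\sqrt n$. Lemma 2 yields
$$\log(L_q/c_q)\sim nf(x_n)\ge c\sqrt n.\tag{5}$$

*Lower bound.* Take $q=q_-$. Since $\binom ns\le nc_s$, the expected number of known inner coalitions with size outside $[q,n-q]$ is at most $n^{-2}$. The remaining part of $X$ has expected squared norm at most
$$\rho\sum_{s=q}^{n-q}\binom ns\frac{s(n-s)}{nc_s^2}=\rho\sum_{s=q}^{n-q}\frac{n-1}{c_s}\le\frac{n^3}{c_q^2}.$$
So with probability at least $1/2$, the vector $nL_qX$ is integral and $|X|\le n^2/c_q$. There are at most $(3n^3L_q/c_q)^n$ such vectors. By Lemma 1,
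$$P_n(\rho)\ge\tfrac12(3n^3L_q/c_q)^{-n}.$$

*Upper bound.* Take $q=q_+$ and put $D_s=\operatorname{lcm}(c_q,\dots,c_s)$. For $q<s\le n/2$, let $r_s=D_s/D_{s-1}$. Then $\prod r_s=L_q/c_q$. Also $r_s\le n$, because $c_s$ divides $(n-s)c_{s-1}$.

Define $Y_s\in\mathbb Z^{n-1}$ by letting its $i$-th entry be the number of known $s$-coalitions containing $i$, minus the number containing $n$. Then $X=0$ means $\sum_sY_s/c_s=0$.

Reveal first the sizes outside $(q,n/2]$, and then the other sizes in decreasing order. When size $s$ is revealed, the sizes still to come contribute an element of $D_{s-1}^{-1}\mathbb Z^{n-1}$. The reduced denominator of $D_{s-1}/c_s$ is $r=r_s$. So $X=0$ requires $Y_s$ to lie in one class modulo $r$, determined by the earlier steps.

The characters of $(\mathbb Z/r\mathbb Z)^{n-1}$ correspond to the vectors $\xi\in(\mathbb Z/r\mathbb Z)^n$ with $\xi(N)=0$. At most $r$ of these are constant. For any other $\xi$, (2) bounds the modulus of the Fourier coefficient of $Y_s$ by
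$$\prod_{|S|=s}\Big(1-4\rho(1-\rho)\sin^2\frac{\pi\xi(S)}r\Big)^{1/2}\le\exp\Big(-4\rho\sum_{|S|=s}\Big\|\frac{\xi(S)}r\Big\|^2\Big)\le e^{-2\rho c_s/r^2}\le e^{-2n^2}.$$
Each class therefore has probability at most $2r^{2-n}$. Multiplying over $s$ gives
$$P_n(\rho)\le2^n(L_q/c_q)^{2-n}.$$
The two bounds and (5) prove the theorem. $\square$

On $[0,1/3]$ the rate is $f=1-h$. The function then has a corner at each of $\frac13,\frac25,\frac37,\dots$, where a new interval of primes stops dividing the relevant Shapley denominators. The first corner corresponds to about $(2^{5/3}/3)^n\approx1.058^n$ known coalitions.

### 4.3 The number of neutral families

From now on $\rho=1/2$. We evaluate the two factors in Lemma 1, starting with the determinant. The next proof uses beta integrals, in the manner of Nair [13], to obtain a truncated form of Farhi's identity [8].

**Lemma 3.** *Let $L=M_{n-1}/(n-1)$. For large $n$ and $2\le q\le7$, we have $L_q=L$ and $\Lambda_q=\Lambda$. Moreover, $\Lambda^*\subseteq LA^*$ and*
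$$\det\Lambda=\sqrt n\,L^{1-n}M_{n-1}/M_n.$$

*Proof.* We first show that, for $r\ge3j$,
$$D:=(r+1)\operatorname{lcm}\Big\{\binom ri:j\le i\le r-j\Big\}=M_{r+1}.\tag{6}$$
The integrals $\int_0^1t^i(1-t)^{r-i}dt=1/\big((r+1)\binom ri\big)$ with $j\le i\le r-j$ generate the group $D^{-1}\mathbb Z$. Their integrands form a $\mathbb Z$-basis of the integer polynomials of degree at most $r$ divisible by $t^j(1-t)^j$. Integrating term by term shows that $D\mid M_{r+1}$.

For $j<l\le r+1-j$, the group contains
$$\int_0^1t^{l-1}(1-t)^jdt=\frac1{l\binom{l+j}j}=\frac1{(l+j)\binom{l+j-1}j}.$$
So $D$ is divisible by every integer in $[j+1,r+1]$, and hence by every smaller positive integer. This proves (6). Taking $r=n-2$ gives $L_q=L$.

The lattice $L\Lambda_q$ lies in $A^*$. It contains $(L/c_s)A$ for $q\le s\le n-q$, and so it contains $A$. Its image in $\mathbb Z/n\mathbb Z$ is generated by the numbers $sL/c_s=M_{n-1}/\binom{n-1}s$.

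By (6) with $r=n-1$ and $j=q-1$, the greatest common divisor of these numbers is $nM_{n-1}/M_n$, which divides $n$. Thus $L\Lambda_q$ does not depend on $q$, and it contains $A$ with index $M_n/M_{n-1}$. The remaining claims follow. $\square$

Put $Q_s(\theta)=\sum_{|S|=s}\|\theta(S)/c_s\|^2$ and $Q=\sum_{s=2}^{n-2}Q_s$. On $H$ we have $Q_s=Q_{n-s}$. Since $|\cos\pi t|\le e^{-\pi^2\|t\|^2/2}$,
$$\Phi(\theta)=\prod_{S\text{ inner}}\Big|\cos\frac{\pi\theta(S)}{c_s}\Big|\le e^{-\pi^2Q(\theta)/2}.$$
The next lemma confines the integral to a ball of polynomial radius.

**Lemma 4.** *For large $n$, the ball $B=\{\theta\in H:|\theta|^2\le n^4\log n\}$ embeds in $\mathbb T$, and $\int_{\mathbb T\setminus B}e^{-2Q}\le1$.*

*Proof.* A nonzero vector of $\Lambda^*$ has two coordinates differing by at least $L$, so $B$ embeds. The volume of $\mathbb T$ is $1/\det\Lambda=e^{(1+o(1))n^2}$. Hence the points with $Q>n^2$ contribute $o(1)$.

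Suppose that $Q(\theta)\le n^2$, and fix $i$. By (2), for $7\le s\le n/2$ there is a real number $r_s\equiv\theta_i-\theta_n\pmod{c_s}$ with $|r_s|\le n\sqrt{2c_s}$. The difference $r_s-r_{s+1}$ is a multiple of $\gcd(c_s,c_{s+1})\ge c_s/n$. Its absolute value is at most $2n\sqrt{2nc_s}$, which is less than $c_s/n$ because $c_s\ge c_7>8n^5$. So all the $r_s$ equal $r_7$.

Since $L_7=L$, we can therefore write $\theta=\eta+\xi$ with $\eta\in H$, $|\eta|_\infty\le n^4$ and $\xi\in LA^*$. For $7\le s\le n/2$, the number $\xi(S)/c_s$ lies in $\frac1n\mathbb Z$, and its class modulo $1$ depends only on $s$. Also $\eta(S)/c_s=O(n^{-2})$. A nonzero class would give $Q_s\ge\binom n7/(4n^2)>n^2$. Hence $\xi\in\Lambda_7^*=\Lambda^*$, and we may replace $\theta$ by $\eta$.

The set $\{\eta\in H:|\eta|_\infty\le n^4\}$ has volume at most $n^{5n}$. Its points with $Q>3n\log n$ therefore contribute $o(1)$. At any other point, if $s\ge4$ and $|\eta|_\infty\le c_s/(2s)$, then (1) gives
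$$|\eta|^2=c_sQ_s(\eta)\le n^s\log n.$$
This applies successively for $s=6$, $5$ and $4$, and shows that $\eta\in B$. $\square$

We now substitute $\theta=my$ and write $\Phi(my)=G(y)R(y)$. The factor
$$G(y)=\prod_{i<j}\cos^2\pi(y_i+y_j)$$
comes from the sizes $2$ and $n-2$, and $R$ comes from the other sizes. They are bounded above by
$$G_*(y)=e^{-\pi^2Q_2(my)},\qquad R_*(y)=\exp\Big(-\frac{\pi^2}2\sum_{s=3}^{n-3}Q_s(my)\Big).$$
For a function $F$ on $H$, let $F^\sharp(y)$ be the sum of $F(z)$ over $z\in y+A$ with $mz\in B$. Since $G$ and $G_*$ are $A$-periodic,
$$\int_B\Phi=m^{n-1}\int_{H/A}GR^\sharp,\qquad\int_Be^{-\gamma\pi^2Q/2}=m^{n-1}\int_{H/A}G_*^\gamma\,(R_*^\gamma)^\sharp.\tag{7}$$
The parameter $\gamma\in[1/2,1]$ will be needed in Section 5.

Put $a=2\pi^2$ and $\vartheta(b,u)=\sum_{k\in\mathbb Z}e^{-b(k+u)^2}$. Define
$$\vartheta=\vartheta(a,0),\qquad\sigma^2=\frac1\vartheta\sum_{k\in\mathbb Z}k^2e^{-ak^2},$$
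$$a_n=\frac{\pi^2m^2}2\sum_{s=3}^{n-3}\frac1{c_s}=a\Big(1+\frac4n+O(n^{-2})\Big),\qquad\Theta(y)=\sum_{z\in y+A}e^{-a_n|z|^2}.$$

**Lemma 5.** *Uniformly in $y\in H$ and $\gamma\in[1/2,1]$,*
$$(R_*^\gamma)^\sharp(y)\le n^{O(1)}\vartheta(\gamma a,0)^n,\qquad R^\sharp(y)=(1+o(1))\Theta(y)+O(\vartheta^n/n).$$

*Proof.* Let $mz\in B$ and $U=\{i:|z_i|\le n/20\}$. Then $n-|U|=O(\log n)$. For triples $S\subseteq U$ we have $|mz(S)/c_3|\le1/2$. So (1) gives
$$\pi^2Q_3(mz)\ge a'\sum_{i\in U}z_i^2$$
for some $a'\le a$, independent of $z$, with $a'=a-O(\log n/n)$. Likewise $|mz(S)/c_4|\le1/2$ for all quadruples, so $\pi^2Q_4(mz)=\pi^2m^2|z|^2/c_4\ge|z|^2/n$.

Using the sizes $3,4,n-4,n-3$, we obtain $R_*(z)\le\prod_i\omega(z_i)$. Here $\omega(t)=e^{-a't^2}$ for $|t|\le n/20$, and $\omega(t)=e^{-t^2/n}$ otherwise. For every real $u$,
$$\sum_{k\in\mathbb Z}\omega(k+u)^\gamma\le\vartheta(\gamma a',0)+e^{-cn}=\vartheta(\gamma a,0)\big(1+O(\log n/n)\big).$$
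Summing over $y+\mathbb Z^n\supseteq y+A$ proves the first claim.

For $\gamma=1$, the terms with $|k+u|>\log n$ sum to $O(e^{-\log^2n})$. Hence the points with $|z|_\infty>\log n$ contribute $O(\vartheta^n/n)$ to $R^\sharp(y)$. The same holds for $\Theta(y)$, since $e^{-a_nt^2}\le\omega(t)$.

If $|z|_\infty\le\log n$, then $mz\in B$, and $mz(S)/c_s=O(\log n/n)$ for $3\le s\le n-3$. Taylor's formula and (1) give
$$\log R(z)=-a_n|z|^2\big(1+O(\log^2n/n^2)\big)=-a_n|z|^2+o(1).\qquad\square$$

It remains to study $G$. For $\nu\in\{0,1/2\}$, write $y\equiv\nu\mathbf 1+u\pmod{\mathbb Z^n}$ with $u\in[-1/2,1/2)^n$, and put $t=u(N)$. This identifies $H/A$, preserving volume, with the union of the slices $t\in\mathbb Z-\nu n$ of the cube. Let $\Omega_\nu$ be the set of $y$ with $|u|_\infty<1/4$.

On the union of the full hyperplanes $t\in\mathbb Z-\nu n$, let $\mu_{\gamma,\nu}$ be the measure with density
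$$\exp\Big(-\gamma\pi^2\sum_{i<j}(u_i+u_j)^2\Big)=\exp\Big(-\gamma\pi^2\big(m|\bar u|^2+(2-\tfrac2n)t^2\big)\Big).$$
This density equals $G_*^\gamma$ on $\Omega_\nu$. The total mass is
$$V_\gamma\sum_te^{-\gamma\pi^2(2-2/n)t^2},\qquad V_\gamma=(\gamma\pi m)^{-(n-1)/2}.\tag{8}$$
After normalisation, $\bar u$ is the projection of a vector of independent centred normal variables of variance $1/(\gamma am)$. The variable $t$ is independent of $\bar u$ and has Gaussian tails. In particular, the event $|u|_\infty\ge1/4$ has probability at most $e^{-cn}$.

**Lemma 6.** *Uniformly in $\gamma\in[1/2,1]$, we have $\int_{H/A}G_*^\gamma=O(V_\gamma)$. The part of this integral outside $\Omega_0\cup\Omega_{1/2}$ is $O(e^{-cn}V_\gamma)$.*

*Proof.* By (8), it suffices to prove the second claim. Points with $\sum_{i<j}\|y_i+y_j\|^2>n\log n$ contribute at most $\sqrt n\,n^{-4n}$, which is small enough.

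At any other point, some $j$ satisfies $\sum_{i\ne j}\|y_i+y_j\|^2\le2\log n$. Use the identity
$$2y_j=(y_i+y_j)+(y_l+y_j)-(y_i+y_l)$$
and average over the pairs $\{i,l\}\subseteq N\setminus j$. This gives $\|2y_j\|^2=O(\log n/n)$. Choose $\nu$ with $\|y_j-\nu\|=\|2y_j\|/2$. Then $|u_i|\le\|y_i+y_j\|+\|y_j-\nu\|$ for all $i$, so $|u|^2=O(\log n)$.

The difference $(u_i+u_l)^2-\|u_i+u_l\|^2$ is at most $2\min(|u_i|,|u_l|)$. It vanishes unless one of $|u_i|,|u_l|$ exceeds $1/4$, and only $O(\log n)$ coordinates do so. The differences therefore sum to $O(\sqrt n\log^{3/2}n)=o(n)$.

So $G_*^\gamma$ is at most $e^{o(n)}$ times the density of $\mu_{\gamma,\nu}$. Outside $\Omega_\nu$ we have $|u|_\infty\ge1/4$, and the tail bound above completes the proof. $\square$

**Theorem 3.** *As $n\to\infty$, the proportion of neutral families among those with known singletons satisfies*
$$P_n(1/2)\sim C\,\frac{M_{n-1}}{M_n}\left(\frac{\vartheta\,n^{3/2}}{\sqrt\pi\,M_{n-1}}\right)^{n-1},\qquad C=\frac{\vartheta^2e^{-13/4-4\pi^2\sigma^2}}{\sigma\sqrt{2\pi}}.$$

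*Proof.* On $\Omega_{1/2}$ we have $\Theta\le\big(2\sum_{k\ge0}e^{-a(k+1/4)^2}\big)^n\le0.6^n$. Lemmas 5 and 6 therefore give
$$\int_{H/A}GR^\sharp=(1+o(1))\int_{\Omega_0}G\Theta+O(V_1\vartheta^n/n).\tag{9}$$

We first estimate $\Theta$ at points of $\Omega_0$ with $|u|_\infty\le n^{-2/5}$ and $|t|\le\log n$. Let $Z_i$ be independent integer variables with $\Pr(Z_i=k)$ proportional to $e^{-a_n(k+u_i)^2}$. Since $y+A=\{u+k:k\in\mathbb Z^n,\ k(N)=-t\}$,
$$\Theta(y)=\Pr\Big(\sum_iZ_i=-t\Big)\prod_i\vartheta(a_n,u_i).$$
Taylor expansion at $(a,0)$ gives
$$\sum_i\log\vartheta(a_n,u_i)=n\log\vartheta-4a\sigma^2+(2a^2\sigma^2-a)|u|^2+o(1).$$

The mean of $Z_i$ is a smooth odd function of $u_i$, the same for every $i$. Hence $\sum_i\mathbb EZ_i=O(|t|+\sum_i|u_i|^3)=o(\sqrt n)$. The variances tend to $\sigma^2$ uniformly, and the third absolute moments are bounded. Thus, in
$$\sqrt n\Pr\Big(\sum_iZ_i=-t\Big)=\frac1{2\pi}\int_{|\tau|\le\pi\sqrt n}e^{\mathrm i\tau t/\sqrt n}\prod_j\mathbb E\,e^{\mathrm i\tau Z_j/\sqrt n}\,d\tau,$$
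the integrand tends to $e^{-\sigma^2\tau^2/2}$. It is dominated by $e^{-c\tau^2}$, because $\Pr(Z_j=0)$ and $\Pr(Z_j=1)$ are bounded below. We conclude that, uniformly over the points considered,
$$\Theta(y)\sim\frac{\vartheta^n}{\sigma\sqrt{2\pi n}}\exp\big(-4a\sigma^2+(2a^2\sigma^2-a)|u|^2\big).\tag{10}$$
In particular, $\Theta(y)\le\Theta(0)=O(\vartheta^n/\sqrt n)$ for all $y$.

Under the normalised measure $\mu_{1,0}$, the restrictions on $u$ and $t$ hold with probability tending to one. By the law of large numbers, $|u|^2\to1/a$ and $n\sum_iu_i^4\to3/a^2$ in probability. Hence
$$\sum_{i<j}(u_i+u_j)^4=(n-8)\sum_iu_i^4+3|u|^4+4t\sum_iu_i^3\ \longrightarrow\ \frac6{a^2}.$$
Since $\log\cos^2x=-x^2-x^4/6+O(x^6)$, it follows that $G/G_*\to e^{-1/4}$ in probability.

The function $\sqrt n\,\vartheta^{-n}\Theta\,G/G_*$ is uniformly bounded, and by (8) the mass of $\mu_{1,0}$ is asymptotic to $\vartheta V_1$. Bounded convergence, (9) and (10) now give
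$$\int_{H/A}GR^\sharp\sim\frac{V_1\,\vartheta^{n+1}e^{-5/4-2a\sigma^2}}{\sigma\sqrt{2\pi n}}.$$
By (7), $\int_B\Phi\to\infty$, so Lemma 4 makes the rest of $\mathbb T$ negligible. Lemmas 1 and 3 yield
$$P_n(1/2)\sim\frac{M_{n-1}}{M_n}\left(\frac{(n-1)\sqrt{m}}{\sqrt\pi\,M_{n-1}}\right)^{n-1}\frac{\vartheta^{n+1}e^{-5/4-2a\sigma^2}}{\sigma\sqrt{2\pi}}.$$
Finally, $\big((n-1)\sqrt m\big)^{n-1}\sim e^{-2}n^{3(n-1)/2}$. $\square$

Both $\vartheta-1$ and $\sigma^2$ are about $5.35\cdot10^{-9}$. Estimate (10) needs $n\sigma^2$ to be large, so the formula should not be used numerically for small $n$.

**Corollary 1.** *We have $\log P_n(1/2)\sim-n^2$. The Riemann hypothesis holds if and only if*
$$\log P_n(1/2)=-n^2+O(n^{3/2}\log^2n).$$

*Proof.* Theorem 3 gives $\log P_n(1/2)=-(n-1)\log M_{n-1}+O(n\log n)$. Apply the facts in Subsection 3.1. $\square$

This reformulates the hypothesis and offers no approach to it. Any error term in the prime number theorem transfers in the same way. For instance, the zero-free half-plane $\Re s>7/8$ announced in [14] would give the error $O(n^{15/8}\log^2n)$.

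## 5 Incomplete games with defined upper vector

In this class the singletons need not be known. Example 1 shows that their bias can be cancelled by inner coalitions. We use exponential tilting to show that such cancellation is rare, even among neutral families. As before, $X$ is the bias of the inner coalitions for $\rho=1/2$.

**Lemma 7.** *For large $n$, every $x\in H$ with $|x|_\infty\le2$ and $|x|^2\ge1/2$ satisfies*
$$\Pr(X=x)\le e^{-cn|x|^2}P_n(1/2).$$

*Proof.* We may assume that $x\in\Lambda$. Let $0<\delta\le1/10$. The implied constants below do not depend on $\delta$. Put $\lambda=\delta mx$ and $t_S=\lambda(S)/c_s$. Then $|t_S|\le4\delta$ for inner $S$. By (1),
$$\mathbb E\,e^{\lambda\cdot X}=\prod_S\cosh\frac{t_S}2\le\exp\Big(\frac{|\lambda|^2}8\sum_{s=2}^{n-2}\frac1{c_s}\Big)\le e^{\delta^2m|x|^2}.$$

Let $\Pr_\lambda$ be the probability measure with density proportional to $e^{\lambda\cdot X}$. Under it the $\varepsilon_S$ remain independent. Put $\gamma=1-48\delta^2\ge1/2$. For real $z$,
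$$\big|\mathbb E_\lambda e^{2\pi\mathrm iz\varepsilon_S}\big|^2=\cos^2\pi z+\tanh^2\frac{t_S}2\,\sin^2\pi z\le e^{-\pi^2\|z\|^2}+4\delta^2\pi^2\|z\|^2\le e^{-\gamma\pi^2\|z\|^2}.$$
The last step uses $e^{\pi^2/4}<12$.

Fourier inversion, (7) and Lemmas 4–6 bound the tilted probability. Comparing the bound with Theorem 3, we get
$$\Pr\nolimits_\lambda(X=x)\le\det\Lambda\,\big(1+n^{O(1)}m^{n-1}V_\gamma\,\vartheta(\gamma a,0)^n\big)\le n^{O(1)}e^{O(\delta^2n)}P_n(1/2).$$
Since $|x|^2\ge1/2$, it follows that
$$\Pr(X=x)=e^{-\lambda\cdot x}\,\mathbb E\,e^{\lambda\cdot X}\,\Pr\nolimits_\lambda(X=x)\le n^{O(1)}e^{(-\delta+O(\delta^2))m|x|^2}P_n(1/2).$$
Now fix a sufficiently small $\delta$. $\square$

**Theorem 4.** *As $n\to\infty$, the proportion of neutral families among those with defined upper vector is asymptotic to*
$$2^{1-n}P_n(1/2)\sim C\,\frac{M_{n-1}}{M_n}\left(\frac{\vartheta\,n^{3/2}}{2\sqrt\pi\,M_{n-1}}\right)^{n-1}.$$
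*A proportion $1-o(1)$ of these neutral families contain either all singletons or none.*

*Proof.* If $U$ is the set of players whose singletons are known, the bias is $\chi_U+X$. The required proportion is therefore $2^{-n}\sum_{U\subseteq N}\Pr(X=-\chi_U)$.

The sets $\emptyset$ and $N$ each contribute $P_n(1/2)$ to the sum. If $|U|=j$ with $0<j<n$, then $|\chi_U|^2=j(n-j)/n\ge1/2$. By Lemma 7, these sets together contribute at most
$$P_n(1/2)\sum_{j=1}^{n-1}\binom nje^{-cj(n-j)}=o\big(P_n(1/2)\big).\qquad\square$$

Symmetry explains the coincidence for minimal incomplete games [1]. It explains almost none of the others.

**Corollary 2.** *In each of the two classes, a proportion $1-o(1)$ of the neutral families are invariant under no nontrivial permutation of the players.*

*Proof.* A nontrivial permutation moves at least $2^{n-1}-2n$ inner coalitions. It therefore preserves a uniformly random family with probability at most $2^{n-2^{n-2}}$. Even after multiplication by $n!$, this is negligible compared with the proportions in Theorems 3 and 4. $\square$

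Lemma 7 also gives a result about classical games.

**Corollary 3.** *Among all games $v:2^N\to\{0,1\}$, not necessarily monotone, the proportion in which all players have the same Shapley value is asymptotic to $2^{-n}P_n(1/2)$.*

*Proof.* Put $z_i=v(i)-v(N\setminus i)$, and let $\varepsilon_S=v(S)$ for inner $S$. By (3), the Shapley values are equal exactly when $X=-\bar z$. Each value of $z$ has probability at most $2^{-n}$. The three constant vectors have total probability $2^{-n}+2\cdot4^{-n}$.

Let $1\le j\le2n/3$. There are at most $3(2n)^j$ vectors $z$ whose most frequent entry occurs $n-j$ times. Each satisfies
$$n|\bar z|^2=\sum_{i<l}(z_i-z_l)^2\ge j(n-j).$$
By Lemma 7, the nonconstant vectors contribute $o(2^{-n}P_n(1/2))$. $\square$

## 6 Conclusion

In both classes, the extreme rays can be ignored for only an $e^{-(1+o(1))n^2}$ proportion of the families of known coalitions. The leading term comes from divisibility conditions, and for sparser random families these conditions produce the corners of $f$.

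Two questions remain open. Theorem 2 does not cover families of polynomial expected size, where the thresholds $q_-$ and $q_+$ no longer give matching bounds. Also, we have a formula with relative error $o(1)$ only for $\rho=1/2$. It would be interesting to find one for exponentially small $\rho$, especially at the corners of $f$.
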